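# On Learning Graphs with Loops in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of a graph that may have both edges and loops, using edge-detecting queries. The graph has $n$ vertices and at most $m$ edges and loops in total. Equivalently, we learn an $m$-term monotone 2-DNF from membership queries. Loops alone give group testing, and edges alone give the problem studied by Angluin and Chen and by Abasi and Bshouty. We ask how many queries the mixed problem requires in $r$ rounds.

We answer this up to a logarithmic factor for every fixed $r$ and $n\ge m^4$. For Monte Carlo algorithms, the exponents of $m$ for $r=1,2,3$ are $2,\frac43,1$. For Las Vegas algorithms, the exponents for $r=1,2,3,4$ are $3,2,\frac43,1$. For deterministic algorithms they are $3,2,2,\frac32$, followed by $1+\frac1{2r-7}$ for $r\ge5$. In particular, a third deterministic round saves at most a factor $O(\log m)$.

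We also show that with at most $\ell$ loops, the two-round Monte Carlo complexity is $m+\ell^{4/3}$ up to a logarithmic factor. Thus loops begin to matter when there are about $m^{3/4}$ of them.

**Keywords:** Graph Learning, Group Testing, Edge-Detecting Queries, Monotone DNF, Rounds of Adaptivity.

## 1 Introduction

We study the problem of identifying a hidden graph with loops on $n$ known vertices. A query is a set of vertices, and its answer says whether the set contains a loop or both endpoints of an edge. The learner knows an upper bound $m$ on the total number of loops and edges. All queries of a round are chosen before any of them is answered.

In the usual application, vertices are chemicals and edges are pairs that react. A loop is a chemical that gives a positive result on its own, for example because it is contaminated. Loops also arise from simple graphs: if one reagent is present in every test tube, its neighbours behave as loops. Edge-detecting queries have been studied for general graphs [AC08], special families [AA05, LFS19] and hypergraphs [AC06]. For graphs with loops, the fully adaptive complexity is $O(m\log n)$ [AC08] (see [ABM14]), and the deterministic non-adaptive complexity is governed by cover-free families [ABM15].

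Abasi and Bshouty [AB19] studied a small number of rounds for simple graphs. Their Monte Carlo algorithms ask $O(m^2\log n)$, $O(m^{4/3}\log n)$ and $O(m\log n)$ queries in one, two and three rounds, and each becomes Las Vegas with one more round. They show that two deterministic rounds require $m^2\log n$ queries, up to a factor $\log m$. They use graphs consisting only of loops as a tool, but their targets never have both loops and edges.

A learner can always find the loops first and delete them, at the price of extra rounds. Our question is whether this price must be paid, or whether loops and edges can be learned at the same time. We know of no earlier lower bound beyond $\Omega(m\log n)$ for two Monte Carlo rounds, or for three rounds of any kind.

We show that reaching $O(m\log n)$ queries takes a randomized learner exactly one more round when loops are allowed. The reason is that $q$ queries that avoid $m$ unknown loops cover only an $O(q/m^2)$ fraction of the pairs. A star with about $m^2/q$ leaves can therefore escape the first round entirely. Learning it in the second round costs about $(m^2/q)^2$ queries, and the two costs balance at $q=m^{4/3}$. We give an algorithm that attains this exponent. So the exponents of the randomized algorithms of [AB19] are exactly the optimal ones for graphs with loops. Without loops, our two-round algorithm asks only $O(m\log n)$ queries.

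A deterministic learner faces a second obstacle: an apparent loop may turn out to be the centre of a star. This makes the third round almost useless. For $r\ge5$, loops cost a deterministic learner exactly two rounds.

The following tables give the bounds up to constant factors. Lower bounds assume $n\ge m^4$, and I.T. denotes the information-theoretic bound.

### 1.1 Results for Randomized Algorithms

| Rounds | Type | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|
| 1 | MC | $m^2\log n$ | $m^2\log n$ | 1 (known) |
| 1 | LV | $m^3\log n/\log m$ | $m^3\log n$ | 1 (known) |
| 2 | MC | $m\log n+m^{4/3}(\log m\log n)^{1/3}$ | $m\log n+m^{4/3}(\log^2m\log n)^{1/3}$ | 4, 2 |
| 2 | LV | $m^2\log n/\log m$ | $m^2\log n$ | 5, 6 |
| 3 | MC | $m\log n$ | $m\log n$ | I.T., 3 |
| 3 | LV | as for two MC rounds | as for two MC rounds | 4, 2 |
| 4 | LV | $m\log n$ | $m\log n$ | I.T., 3 |

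### 1.2 Results for Deterministic Algorithms

| Rounds | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| 1 | $m^3\log n/\log m$ | $m^3\log n$ | 1 (known) |
| 2 | $m^2\log n/\log m$ | $m^2\log n$ | [AB19], 6 |
| 3 | $m^2\log n/\log m$ | $m^2\log n$ | 7, 6 |
| 4 | $m^{3/2}$ | $m^{3/2}\log n$ | 9, 8 |
| fixed $r\ge5$ | $m^{1+1/(2r-7)}$ | $m^{1+1/(2r-7)}\log n$ | 9, 8 |

## 2 Definitions and Preliminary Results

A target is $G=(V,L,E)$, where $V=[n]$, $L\subseteq V$ is the set of *loops*, and $E$ is a set of two-element subsets of $V\setminus L$. Its *size* is $|L|+|E|$. A query is *positive* if it meets $L$ or contains an edge, and *negative* otherwise. An edge incident with a loop would affect no answer. Whenever a construction below produces such an edge, or joins a vertex to itself, that edge is discarded.

For $0\le\ell\le m$, the class $(m,\ell)$-*Graph* consists of the targets of size at most $m$ with at most $\ell$ loops. We write $m$-*LoopGraph* for $(m,m)$-Graph. We assume $2\le m\le n^2$. There are at most $n^{2m}$ targets.

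A set is *independent* if it is a negative query. We write $\Gamma(I)$ for the set of neighbours of $I$. A vertex is *isolated* if it is neither a loop nor an endpoint of an edge. A vertex or pair is *eliminated* once it has appeared in a negative query, and is a *candidate* until then. If all independent vertices and pairs are eliminated, then the candidate vertices are $L$ and the candidate pairs in $V\setminus L$ are $E$.

A Monte Carlo (MC) algorithm has a worst-case query bound and, unless stated otherwise, error probability at most $1/4$. A Las Vegas (LV) algorithm is always correct and always respects its round bound, and we count its expected number of queries. Logarithms and the entropy $H$ are in base two.

### 2.1 Preliminary Results for Upper Bounds

A *$p$-random* subset of $U$ contains each element independently with probability $p$. The first lemma is the basic estimate of [AC08, AB19].

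**Lemma 1.** *Let $I$ be independent and let $R$ be a $p$-random subset of $U$. The probability that $I\cup R$ is positive is at most $mp$. If $U$ has no loops, it is also at most $p|\Gamma(I)|+mp^2$. In particular, it is at most $1/2$ in each of the following cases:*

1. *$p=1/(2m)$.*
2. *$U$ has no loops, $p=1/(8d)$, $d\ge\sqrt m$ and $|\Gamma(I)|\le2d$.*

*Proof.* Every loop and every edge has a vertex outside $I$, which gives the first bound. If $U$ has no loops and $I\cup R$ is positive, then $R$ meets $\Gamma(I)$ or contains an edge. This gives the second. ∎

**Lemma 2.** *Let $R$ be a $p$-random subset of $U$, let $J\subseteq V\setminus U$, and let $F$ be a nonempty family of $s$-subsets of $U$, where $s\in\{1,2\}$. Suppose that each vertex is in at most $1/p$ members of $F$, and that for every $f\in F$ the query $J\cup f\cup R$ is negative with probability at least $1/2$. Then*
$$\Pr[J\cup R\text{ is negative and contains a member of }F]\ge\frac{\min(1,|F|p^s)}{16}.$$

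*Proof.* Put $\mu=|F|p^s$. Let $X$ count the members of $F$ in $R$. Let $Y=X$ if $J\cup R$ is negative, and $Y=0$ otherwise. Then $\mathbf E Y\ge\mu/2$.

In $\mathbf EX^2$, equal members contribute $\mu$ and disjoint members contribute at most $\mu^2$. For $s=2$, members sharing one vertex contribute at most $|F|(2/p)p^3=2\mu$. Hence
$$\Pr[Y>0]\ge\frac{(\mathbf EY)^2}{\mathbf EY^2}\ge\frac{\mu^2/4}{\mu^2+3\mu}\ge\frac{\min(1,\mu)}{16}.\qquad∎$$

### 2.2 Preliminary Results for Lower Bounds

**In all lower bounds, $m$ is sufficiently large and $n\ge m^4$.** The information-theoretic bound is then $\Omega(m\log n)$, also for randomized algorithms [ABM14].

A family of queries is *$d$-cover-free on $Z$* if for every $u\in Z$ and every $Y\subseteq Z\setminus\{u\}$ with $|Y|\le d$, some query contains $u$ and misses $Y$. The following is from [DR82, F96].

**Lemma 3.** *If $d\ge2$ and $|Z|\ge d^2$, a $d$-cover-free family on $Z$ has $\Omega(d^2\log|Z|/\log d)$ queries.*

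As in [AB19], this bounds the cost of a last round that cannot err.

**Lemma 4.** *Let $2\le d\le m/5$. Run a correct deterministic algorithm for $(m,\ell)$-Graph on a target $G$ of size at most $m-d-1$. If, before the last round, some non-loop $v$ lies in at least $\sqrt n$ candidate pairs, then the last round has $\Omega(d^2\log n/\log d)$ queries.*

*Proof.* Let $Z$ be the set of isolated vertices $u\neq v$ for which $\{v,u\}$ is a candidate. Then $|Z|\ge\sqrt n-2m\ge\sqrt n/2\ge d^2$. For $Y\subseteq Z$ with $|Y|\le d+1$, let $G_Y$ be obtained by joining $v$ to $Y$. It is a legal target and agrees with $G$ on all queries before the last round.

For $|Y|\le d$ and $u\in Z\setminus Y$, some last-round query must distinguish $G_Y$ from $G_{Y\cup\{u\}}$. That query contains $v$ and $u$ and misses $Y$. Apply Lemma 3. ∎

A *random $d$-star target*, for $2\le d\le m/5$, is generated as follows. A random variable $W$ determines a target $G_0$ of size at most $m/2$, a non-loop $v$, and a set $A\subseteq V\setminus\{v\}$ with $|A|\ge n/2$. Given $W$, choose $X_1,\dots,X_d$ independently and uniformly from $A$. The target $G$ is $G_0$ together with the edges $\{v,X_i\}$.

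**Lemma 5.** *Run a deterministic algorithm on a random $d$-star target, and let $T$ be the answers in its first $j$ rounds. Suppose $H(T\mid W)\le(d\log n)/20$.*

1. *If the algorithm has $j$ rounds, it outputs $G$ with probability at most $1/5$.*
2. *If it has $j+1$ rounds and is always correct, its last round has $\Omega(d^2\log n/\log d)$ queries in expectation.*

*Proof.* Let $Z$ be any vertex set determined by $(W,T)$. Let $\rho$ be the probability that $|Z|\le\sqrt n$ and $Z$ contains all the $X_i$. Conditioning on whether this event occurs gives
$$d\log n-d\le H(X_1,\dots,X_d\mid W)\le H(T\mid W)+1+\rho\,\frac d2\log n+(1-\rho)d\log n.$$
Therefore $\rho\le1/10+4/\log n\le1/5$.

For 1, let $Z$ be the set of non-isolated vertices of the output. If the output is correct, then $Z$ contains every $X_i$ and $|Z|\le2m\le\sqrt n$.

For 2, let $Z$ be the set of $u\ne v$ for which $\{v,u\}$ is a candidate after round $j$. It always contains every $X_i$. So $|Z|>\sqrt n$ with probability at least $4/5$, and then Lemma 4 applies. ∎

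The next lemma says that one query reveals little about a star whose centre is unknown.

**Lemma 6.** *Fix $G_0$, a set $C$ of at least $n/4$ non-loops, and for each $v\in C$ a set $A_v\subseteq V\setminus\{v\}$ of size at least $(1-\beta)n$, where $\beta\le1/2$. Generate a random $d$-star target with $v$ uniform in $C$ and $A=A_v$. The answer $a$ to any fixed query satisfies*
$$H(a\mid v)\le8\beta+12/d.$$

*Proof.* Let the query be $Q$, with $|Q|=\sigma n$. The answer is fixed unless $v\in Q$, which has probability at most $4\sigma$. This proves the claim when $\sigma\le2\beta$.

Otherwise $|Q\cap A_v|\ge\sigma n/2$. Given any $v\in Q$, the answer is negative with some probability $y\le e^{-\sigma d/2}$. The binary entropy of $y$ is at most $2\sqrt y$. Thus $H(a\mid v)\le8\sigma e^{-\sigma d/4}\le32/(ed)\le12/d$. ∎

## 3 Non-Adaptive Algorithms

In this section we record the one-round bounds, which loops do not change.

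**Theorem 1.** *The non-adaptive Monte Carlo complexity of $m$-LoopGraph is $\Theta(m^2\log n)$. The non-adaptive deterministic and Las Vegas complexities are $O(m^3\log n)$ and $\Omega(m^3\log n/\log m)$.*

*Proof.* By Lemma 1, a $1/(2m)$-random query eliminates a given independent vertex or pair with probability at least $1/(8m^2)$. So $O(m^2\log n)$ such queries eliminate all of them with probability $1-1/\mathrm{poly}(n)$. With $O(m^3\log n)$ queries the failure probability is below $n^{-2m}$, and one choice works for every target.

The Monte Carlo lower bound is from [AB19]. The other lower bound is the cover-free bound of [SWZ00]; see [ABM15]. ∎

## 4 Randomized Learning in Two, Three and Four Rounds

In this section we first give the algorithms and then prove that their exponents are optimal.

### 4.1 Upper Bound for Two Rounds

**Theorem 2.** *Let $n^{-O(1)}\le\delta\le1/4$. There is a two-round Monte Carlo algorithm for $(m,\ell)$-Graph with error probability $\delta$ that asks*
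$$O\!\left(m\log n+\ell^{4/3}\log^{2/3}(m/\delta)\log^{1/3}n\right)$$
*queries. There is a three-round Las Vegas algorithm that asks $O(m\log n+\ell^{4/3}\log^{2/3}m\log^{1/3}n)$ queries in expectation.*

The algorithms of [AC08, AB19] first locate the vertices of large degree and then estimate their degrees. We estimate all large degrees in the same round that finds the loops. Afterwards, we discard the queries that contained a loop. The estimator is of the kind used in group testing [DS10], and the partition into buckets is from the large-$n$ algorithm of [AB19]. A first round of degree estimation is also used, with a stronger oracle, in [BMSX25].

Let $K$ be a sufficiently large constant, and put
$$\lambda=\log(m/\delta),\qquad D=\max\left\{8\sqrt m,\ (\ell^2\lambda/\log n)^{1/3}\right\}.$$
The *scales* are those numbers $D,2D,4D,\dots$ that are at most $m$. Numbers of queries are rounded up.

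> **First Round**
>
> 1. Ask $Km\log n$ queries, each a $1/(2m)$-random subset of $V$. Let $L'$ be the set of vertices that they do not eliminate.
> 2. Put each vertex independently into one of $\lceil8m^2/\delta\rceil$ buckets, uniformly at random.
> 3. For each scale $d$, put $p_d=1/(2(d+\ell))$. Ask $t_d=K\lambda/(dp_d^2)$ queries, each the union of a $p_d$-random selection of buckets.

Call a query *clean* if it misses $L'$. A bucket *passes* scale $d$ if it is selected in at least $\frac3{16}t_d\,dp_d^2$ clean positive queries of that scale. A bucket $B$ is *heavy* if it passes some scale. In that case let $d_B$ be twice the largest scale that it passes. Put $U=V\setminus L'$.

> **Second Round**
>
> 4. Ask $\{v\}$ for every $v\in L'$.
> 5. Ask $KD^2\log n$ queries, each a $1/(8D)$-random subset of $U$.
> 6. For each heavy bucket $B$, ask $B$. Also ask $Kd_B\log n$ queries $R_B\cup R$, where $R_B$ is a $1/2$-random subset of $B$ and $R$ is a $1/(8d_B)$-random subset of $U\setminus B$.
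> 7. Output $L'$ as the loops and the candidate pairs in $U$ as the edges.

*Proof of Theorem 2.* We prove three facts, whose failure probabilities add up to at most $\delta$.

**Fact 1.** *Except with probability $\delta/2$, we have $L'=L$ and no bucket contains two non-isolated vertices.*

By Lemma 1, each query of step 1 eliminates a given non-loop with probability at least $1/(4m)$. So $L'\ne L$ with probability at most $\delta/4$. There are at most $2m^2$ pairs of non-isolated vertices, so a collision also has probability at most $\delta/4$.

Let $\deg B$ be the degree of the non-isolated vertex of $B$. Put $\deg B=0$ if there is no such vertex or if it is a loop.

**Fact 2.** *Except with a further probability $\delta/4$, every bucket that is not heavy has $\deg B<D$, and every heavy bucket has $\deg B\le d_B\le32\deg B$.*

Fix a partition without collisions. By Fact 1, we may analyse step 3 with $L$ in place of $L'$. A bucket containing a loop never passes.

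For any other bucket $B$ and scale $d$, write $p=p_d$. A query selects $B$, is clean and is positive with probability $p(1-p)^{|L|}\pi$, where
$$1-(1-p)^{\deg B}\le\pi\le p\deg B+mp^2.$$
We have $(1-p)^{|L|}\ge1/2$, $pd\le1/2$ and $mp\le d/128$. Therefore this probability is at least $\frac38dp^2$ if $\deg B\ge d$, and at most $\frac3{32}dp^2$ if $\deg B\le d/16$.

There are $(m/\delta)^{O(1)}$ choices of $(B,d)$. By the Chernoff bound and a union bound, except with probability $\delta/4$, every bucket passes all scales $d\le\deg B$ and no scale $d\ge16\deg B$. Since $\deg B\le m$, the fact follows.

**Fact 3.** *Except with a further probability $\delta/4$, every non-edge $\{u,v\}\subseteq U$ is eliminated.*

If neither vertex is in a heavy bucket, both degrees are below $D$. By Lemma 1, each query of step 5 then eliminates the pair with probability at least $1/(128D^2)$. If both vertices are in the same heavy bucket $B$, the negative query $B$ eliminates the pair.

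Otherwise we may name the vertices so that $v$ is in a heavy bucket $B$, $u\notin B$, and both degrees are at most $d_B$. With probability at least $1/4$, the set $R_B$ contains $v$ and no non-isolated vertex other than $v$. The answer to $R_B\cup R$ is then the answer to $\{v\}\cup R$. By Lemma 1, each random query for $B$ eliminates the pair with probability at least $1/(64d_B)$. A union bound over the pairs proves the fact.

When the facts hold, the output is correct and $\sum_Bd_B\le64m$. Step 3 asks
$$O\Big(\lambda\sum_d\frac{(d+\ell)^2}{d}\Big)=O\big(\lambda(m+\ell^2/D)\big)$$
queries. Since $\lambda=O(\log n)$, the total is $O(m\log n+\lambda\ell^2/D+D^2\log n)$, which is the claimed bound. If the second round would exceed this bound, the algorithm skips it and declares failure.

For the Las Vegas algorithm take $\delta=m^{-2}$. Suppose the second round was performed, all answers in step 4 were positive, and at most $m$ candidate pairs remain in $U$. Then $L'=L$ with certainty, and the third round asks each of those pairs. In every other case the third round runs the deterministic algorithm of Theorem 1. This adds $O(\delta m^3\log n)=O(m\log n)$ expected queries. ∎

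### 4.2 Upper Bound for Three and Four Rounds

**Theorem 3.** *The class $m$-LoopGraph can be learned with $O(m\log n)$ queries by a three-round Monte Carlo algorithm with error $1/\mathrm{poly}(n)$, and by a four-round Las Vegas algorithm.*

*Proof.* Perform step 1 alone in the first round, and declare failure if $|L'|>m$. Then run the two-round algorithm with $\ell=0$ and $\delta=1/\mathrm{poly}(n)$, deleting $L'$ from all its queries.

For the Las Vegas algorithm, also ask each vertex of $L'$ in the second round. If all are positive, finish with the last round of Theorem 2. If one is negative, or failure was declared, finish with Theorem 1. Taking the failure probability below $m^{-2}$ gives the bound. ∎

### 4.3 Lower Bound for Two-Round Monte Carlo and Three-Round Las Vegas Algorithms

**Theorem 4.** *Every two-round Monte Carlo algorithm and every three-round Las Vegas algorithm for $(m,\ell)$-Graph asks*
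$$\Omega\!\left(m\log n+\ell^{4/3}(\log m\log n)^{1/3}\right)$$
*queries, in expectation in the Las Vegas case.*

Lower bounds for two-stage group testing use items all of whose tests are spoiled by defectives [MT11]. Here the loops conceal an entire star, including the location of its centre.

*Proof.* Decreasing $\ell$ by a constant factor, we may assume $\ell\le m/4$. By the information-theoretic bound, we may assume that the second term of the theorem is at least the first. This implies $\ell\ge m^{3/4}$ and $\log n\le m$.

Suppose an algorithm asks at most
$$q=c\,\ell^{4/3}(\log m\log n)^{1/3}$$
queries, where $c>0$ is a small constant. Put
$$\beta=\frac{13q}{\ell^2},\qquad d=\left\lfloor\frac{\log m}{10\beta}\right\rfloor,\qquad s=\left\lfloor\frac m{4d}\right\rfloor.$$
Then $\beta=o(1)$ and $d=O(m^{2/3}\log^{1/3}m)$. So for large $m$,
$$\frac1\beta\le\frac{\log m}{20\beta}\le d\le m^{3/4},\qquad q\beta^2=169c^3\log m\log n.\tag{1}$$

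The target is random. Its loops are $\ell$ independent uniform vertices. Its edges form $s$ independent stars, each given by a uniform tuple in $V^{d+1}$ that lists a centre and $d$ leaves. Repetitions are allowed. The size is at most $m/2$.

Fix the random seed of the algorithm by averaging. In the Monte Carlo case we get a deterministic algorithm with at most $q$ queries and success probability at least $3/4$ on this distribution. In the Las Vegas case we get an always correct deterministic algorithm with at most $q$ expected queries. In both cases the first round is a fixed family of at most $q$ queries.

Call an ordered pair *exposed* if it lies in a first-round query that misses $L$.

**Fact 4.** *With probability at least $9/10$ over $L$, there are a set $C$ of at least $n/4$ non-loops and, for each $v\in C$, a set $A_v\subseteq V\setminus\{v\}$ of size exactly $\lceil(1-\beta)n\rceil$, such that no pair $(v,u)$ with $u\in A_v$ is exposed.*

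A query of size $\sigma n$ exposes in expectation at most
$$\sigma^2n^2e^{-\sigma\ell}\le\frac{4n^2}{e^2\ell^2}\le\frac{0.6\,n^2}{\ell^2}$$
pairs. By Markov's inequality, with probability at least $9/10$ at most $6qn^2/\ell^2$ pairs are exposed. Then at least $n/2$ vertices have at most $12qn/\ell^2$ exposed partners. Remove the loops from these vertices to get $C$. Since $qn/\ell^2\ge2$, the sets $A_v$ exist.

When these sets exist, fix them as functions of $L$. Call a star *hidden* if its centre $v$ is in $C$ and all its leaves are in $A_v$. Let $\mathcal E$ be the event that the sets exist and some star is hidden.

**Fact 5.** $\Pr[\mathcal E]\ge4/5$.

Given $L$ as in Fact 4, the stars are hidden independently, each with probability at least
$$\tfrac14(1-\beta)^d\ge\tfrac14\,4^{-\beta d}\ge\tfrac14m^{-1/5}.$$
There are $s=\Omega(m^{1/4})$ stars, so one of them is hidden with probability $1-o(1)$.

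Condition on $\mathcal E$. Let $W_0$ consist of $L$, the index of the first hidden star, and all the other stars. Let $G_0$ be the target without that star.

**Fact 6.** *Given $W_0$, the centre $v$ of the first hidden star is uniform in $C$, and its leaves are independent and uniform in $A_v$. The second-round queries are determined by $W_0$.*

The star is uniform among the hidden tuples. Since all the $A_v$ have the same size, the first claim follows. A first-round query that contains an edge of this star also meets $L$. Hence the first-round answers are those of $G_0$, which proves the second claim.

Thus, conditioned on $\mathcal E$, we have a random $d$-star target with $W=(W_0,v)$. By Fact 5, the conditional expected size of the second round is at most $5q/4$. Let $T$ be the answers of the first two rounds. Apply Lemma 6 to each second-round query, for each value of $W_0$. By subadditivity of entropy and (1),
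$$H(T\mid W)\le\frac{5q}4\left(8\beta+\frac{12}d\right)\le25q\beta\le\frac{d\log n}{20}$$
for small enough $c$.

In the Monte Carlo case, Lemma 5 bounds the overall success probability by $\Pr[\text{not }\mathcal E]+1/5\le2/5$, a contradiction.

In the Las Vegas case, Lemma 5 and Fact 5 show that the expected size of the third round is
$$\Omega\!\left(\frac{d^2\log n}{\log d}\right)=\Omega\!\left(\frac{\log m\log n}{\beta^2}\right)=\Omega(q/c^3),$$
with absolute implied constants. For small $c$ this exceeds $q$, again a contradiction. ∎

In particular, for $m^4\le n\le m^{O(1)}$, two Monte Carlo rounds suffice to learn $(m,\ell)$-Graph with $m^{1+o(1)}$ queries if and only if $\ell\le m^{3/4+o(1)}$.

### 4.4 Lower Bound for Two-Round Las Vegas Algorithms

The remaining randomized bound needs no loops. It raises the exponent $4/3$ in the two-round Las Vegas lower bound of [AB19] to $2$.

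**Theorem 5.** *Every two-round Las Vegas algorithm for $(m,0)$-Graph asks $\Omega(m^2\log n/\log m)$ queries in expectation.*

*Proof.* Use a random $d$-star target with $d=\lfloor m/5\rfloor$, $G_0$ empty, $v$ uniform in $V$ and $A=V\setminus\{v\}$. If the algorithm has expected cost $q$, fix a seed with expected cost at most $q$ on this distribution.

By Lemma 6 with $\beta=1/n$, the first-round answers satisfy $H(T\mid v)\le20q/d$. So either $q>d^2\log n/400$, or part 2 of Lemma 5 applies. Both cases give the bound. ∎

## 5 Deterministic Algorithms

In this section we determine the deterministic exponent for every $r\ge2$. The upper bounds use the probabilistic method and are not constructive.

### 5.1 Upper Bound for Two Rounds

The first lemma is the list construction of two-stage group testing [DGV05], in the presence of edges.

**Lemma 7.** *For every integer $1\le h\le m$ there is a family of $O((m^2/h)\log n)$ queries that, on every target, leaves fewer than $h$ non-loops as candidate vertices.*

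*Proof.* Fix a target and $h$ non-loops. By Lemmas 1 and 2, a $1/(2m)$-random query eliminates one of them with probability at least $h/(32m)$. There are at most $n^{3m}$ choices of the target and the vertices, so a union bound proves the lemma. ∎

The two-round algorithm of [AB19] now extends to loops.

**Theorem 6.** *There is a two-round deterministic algorithm for $m$-LoopGraph that asks $O(m^2\log n)$ queries.*

*Proof.* Fix a target and $m$ independent pairs. By Lemmas 1 and 2, a $1/(2m)$-random query eliminates one of the pairs with probability at least $1/(64m)$. There are at most $n^{4m}$ such choices. So some family of $O(m^2\log n)$ queries leaves fewer than $m$ independent candidate pairs on every target.

Ask this family together with that of Lemma 7 for $h=1$. This determines $L$ and leaves fewer than $2m$ candidate pairs in $V\setminus L$. Ask these pairs in the second round. ∎

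### 5.2 Lower Bound for Three Rounds

**Theorem 7.** *Every three-round deterministic algorithm for $m$-LoopGraph asks $\Omega(m^2\log n/\log m)$ queries.*

*Proof.* Put $d=\lfloor m/5\rfloor$. Suppose the algorithm asks at most $q=cm^2\log n/\log m$ queries, for a small constant $c$.

Call $v$ *covered* if there is a set $N_v\subseteq V\setminus\{v\}$ of at most $d$ vertices that meets every first-round query containing $v$. The first round is $d$-cover-free on the vertices that are not covered. By Lemma 3, at least $n/2$ vertices are covered.

Choose a set $L$ of $d$ covered vertices, and answer the first round according to the target with loops $L$ and no edges. This fixes the second-round queries. Choose $v\in L$ such that at most $q/d$ of them intersect $L$ in exactly $\{v\}$.

Let $G_0$ have the loops $L\setminus\{v\}$ and the edges from $v$ to $N_v$. Its size is at most $2d\le m/2$. Generate a random $d$-star target from $G_0$, $v$ and $A=V\setminus\{v\}$.

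Every outcome agrees with the answers already given. Indeed, a first-round query containing $v$ meets $N_v$ and is positive, and a query without $v$ is positive exactly when it meets $L\setminus\{v\}$.

A second-round answer can depend on the random leaves only if the query intersects $L$ in exactly $\{v\}$. So the answers of the first two rounds have entropy at most $q/d\le(d\log n)/20$. By Lemma 5, on some target the third round has $\Omega(m^2\log n/\log m)$ queries. This is a contradiction for small $c$. ∎

### 5.3 Upper Bound for Four or More Rounds

We first prove two lemmas. In both, $d\ge\sqrt m$ is an integer, and a non-loop is *light* if its degree is at most $d$. At most $2m/d$ non-loops are not light.

**Lemma 8.** *For every $U\subseteq V$ there is a family of $O(d^2\log n)$ queries with the following property. On every target with no loop in $U$, the answers determine a set $P\subseteq U$ of at most $8m/d$ vertices that meets all but at most $4m$ candidate pairs in $U$.*

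*Proof.* Fix a target and a family $F$ of $m$ non-edges between light vertices of $U$, with maximum degree at most $d$. By Lemmas 1 and 2, a $1/(8d)$-random subset of $U$ eliminates a member of $F$ with probability at least $m/(1024d^2)$. By a union bound over at most $n^{4m}$ choices, some family of $O(d^2\log n)$ queries does this for every target and every such $F$.

After asking these queries, choose a maximal family $M$ of candidate pairs in $U$ with maximum degree at most $d$. It contains at most $m$ edges, at most $2m$ pairs with a vertex that is not light, and fewer than $m$ other pairs. Hence $|M|\le4m$.

Let $P$ be the set of vertices of degree $d$ in $M$. Then $|P|\le8m/d$. By maximality, $P$ meets every candidate pair in $U$ that is not in $M$. ∎

**Lemma 9.** *For every $P\subseteq U\subseteq V$ there is a family of $O(|P|d\log n)$ queries with the following property. On every target with no loop in $U$, at most $3m/d$ vertices of $P$ lie in more than $4d$ candidate pairs in $U$. If $d\ge m$, none does.*

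*Proof.* For each $v\in P$, independently, take $t=\lceil640d\ln n\rceil$ queries $\{v\}\cup R$, where $R$ is a $1/(8d)$-random subset of $U\setminus\{v\}$.

Fix a target. Say that a light $v\in P$ *fails* if its own queries leave at least $d$ pairs $\{v,u\}$ uneliminated, where $u\in U$ is a light non-neighbour. By Lemmas 1 and 2 with $J=\{v\}$, each query eliminates one of any $d$ such pairs with probability at least $1/128$. So $v$ fails with probability at most $n^de^{-t/128}\le n^{-4d}$.

Put $k=\lceil m/d\rceil$. Failures are independent, so at least $k$ vertices fail with probability at most $n^kn^{-4dk}\le n^{-3m}$. Hence for some choice of the queries, at most $k-1<m/d$ vertices fail on every target.

A light vertex that does not fail lies in at most $d+d+2m/d\le4d$ candidate pairs in $U$. At most $m/d+2m/d$ vertices of $P$ are not of this kind. If $d\ge m$, all vertices of $P$ are light and $k=1$. ∎

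**Theorem 8.** *The class $m$-LoopGraph can be learned deterministically with $O(m^{3/2}\log n)$ queries in four rounds, and with $O(m^{1+1/(2r-7)}\log n)$ queries in $r$ rounds for every fixed $r\ge5$.*

*Proof.* For four rounds, use the following algorithm.

> 1. Apply Lemma 7 with $h=\lceil\sqrt m\rceil$. Let $L'$ be the set of candidate vertices.
> 2. Ask each vertex of $L'$, which determines $L$. In the same round, apply Lemma 8 to $V\setminus L'$ with $d=\lceil\sqrt m\rceil$, obtaining $P$.
> 3. Apply Lemma 9 to $P\cup(L'\setminus L)$, with $U=V\setminus L$ and $d=m$.
> 4. Ask every candidate pair in $V\setminus L$.

The set $P\cup(L'\setminus L)$ has $O(\sqrt m)$ vertices and meets all but at most $4m$ candidate pairs in $V\setminus L$. After round 3, each of its vertices lies in at most $4m$ such pairs. So every round has $O(m^{3/2}\log n)$ queries.

For $r\ge5$, put
$$x=m^{1/(2r-7)},\qquad d_i=\left\lceil\sqrt m\,x^{\,i-5/2}\right\rceil\quad(3\le i\le r-1).$$
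Then $d_3^2=O(mx)$, $d_i=O(xd_{i-1})$ and $d_{r-1}=m$.

In round 1 apply Lemma 7 with $h=m$, and in round 2 ask each candidate vertex. This determines $U=V\setminus L$ with $O(m\log n)$ queries. In round 3 apply Lemma 8 with $d_3$, obtaining $P_3$. In round $i$, for $4\le i\le r-1$, apply Lemma 9 to $P_{i-1}$ with $d_i$. Let $P_i$ consist of the vertices of $P_{i-1}$ that still lie in more than $4d_i$ candidate pairs in $U$.

We have $|P_i|\le8m/d_i$, so each of these rounds has $O(mx\log n)$ queries. Also $P_{r-1}=\emptyset$. At most
$$4m+\sum_{i=4}^{r-1}4d_i|P_{i-1}|=O(mx)$$
candidate pairs remain in $U$, and round $r$ asks them all. ∎

### 5.4 Lower Bound for Four or More Rounds

The adversary maintains a shrinking set of vertices at which no pair has been eliminated. A similar shrinking set appears in the lower bound for connectivity with OR queries in [ACK20]. Here the initial set is obtained by turning loops into ordinary vertices. Later rounds use the following lemma.

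**Lemma 10.** *Let $P$ be a set of $h\ge1$ non-loops, and let at most $q$ queries be given, where $q\ge1$. There is $v\in P$ such that adding at most $3\sqrt q+q/h$ edges at $v$ makes positive every given query that contains $v$ and has at least two vertices.*

*Proof.* Choose $v$ and $b=\lceil\sqrt q\rceil$ further vertices independently and uniformly from $P$. Join $v$ to those that differ from it.

Suppose a query contains $s\ge1$ vertices of $P$, and put $y=(s-1)/h$. The probability that it contains $v$ but none of the new edges is
$$\frac sh(1-y)^b\le\frac1h+ye^{-yb}\le\frac1h+\frac1b.$$
So for some choice there are at most $q/h+\sqrt q$ such queries. Inside each one that is still negative and has at least two vertices, add an edge at $v$. The total is at most $b+\sqrt q+q/h$. ∎

**Theorem 9.** *Every deterministic algorithm for $m$-LoopGraph asks $\Omega(m^{3/2})$ queries if it has four rounds, and $\Omega(m^{1+1/(2r-7)})$ queries if it has $r$ rounds, for every fixed $r\ge5$.*

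*Proof.* Fix $r\ge4$. Suppose the algorithm asks at most $q=mx$ queries, where
$$x=c\,m^{1/\max(r-2,\,2r-7)}$$
and $c=c(r)>0$ is small. For large $m$ we have $m\le q\le m^{3/2}$.

For $2\le i\le r-1$ we construct a target $G_i$ that agrees with the answers of the first $i$ rounds, and a set $P_i$ of non-loops, such that
$$\text{no negative query of size at least two in the first $i$ rounds meets }P_i.\tag{2}$$

*Rounds 1 and 2.* Let $L$ be a union of $\lceil8q/m\rceil$ disjoint groups, each of size $h_2=\lfloor m^2/(128q)\rfloor$. Then $|L|\le m/8$. Since $n\ge m^4$, we can choose $L$ so that none of its vertices is asked as a singleton in round 1. Answer that round according to the target with loops $L$ and no edges.

The second-round queries are now fixed. For some group $P_2$, at most $m/8$ queries $Q$ of the first two rounds satisfy $\emptyset\ne Q\cap L\subseteq P_2$. Inside each such query of size at least two, put an edge with an endpoint in $P_2$. Let $G_2$ consist of these edges and the loops $L\setminus P_2$. Its size is at most $m/4$.

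A first-round query that misses $L$ is negative on $G_2$. One that meets $L$ contains a remaining loop or a new edge. So $G_2$ agrees with the first round. Answering the second round according to $G_2$ gives (2).

*Round $i$, for $3\le i\le r-1$.* Write $h_{i-1}=|P_{i-1}|$ and put
$$h_i=\left\lfloor\frac{m\min(h_{i-1},\sqrt q)}{20rq}\right\rfloor\le\frac{h_{i-1}}2.$$
Apply Lemma 10 to the queries of this round $h_i$ times. Each time use the vertices of $P_{i-1}$ that have not yet been chosen, and put the chosen vertex in $P_i$. Each application adds at most
$$3\sqrt q+\frac{2q}{h_{i-1}}\le\frac{5q}{\min(h_{i-1},\sqrt q)}$$
edges, so at most $m/(4r)$ edges are added in all. Let $G_i$ be the result.

Every new edge meets $P_{i-1}$, so by (2) no earlier answer changes. Answering round $i$ according to $G_i$ gives (2) for $P_i$.

*Round $r$.* Put $\gamma=m/(40rq)$. Since $h_2=\Omega(m/x)$,
$$\gamma^{r-3}\min(h_2,\sqrt q)=\Omega\!\left(\min\left\{\frac m{x^{r-2}},\ \sqrt{\frac m{x^{2r-7}}}\right\}\right),$$
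where the implied constant depends only on $r$. For small $c$ this is at least $1$. Using $\lfloor2z\rfloor\ge z$ for $z\ge1$, induction gives
$$h_i\ge\gamma^{i-2}\min(h_2,\sqrt q)\ge1\qquad(2\le i\le r-1).$$

Take $v\in P_{r-1}$. By (2), every pair containing $v$ is a candidate. The size of $G_{r-1}$ is at most $m/2$. By Lemma 4 with $d=\lfloor m/5\rfloor$, the last round has $\Omega(m^2)$ queries. This contradicts $q\le m^{3/2}$. ∎

Finally, we compare with simple graphs. For $r\ge5$, the last $r-2$ rounds of the algorithm in Theorem 8 learn any simple graph. Conversely, any $(r-2)$-round algorithm for simple graphs handles loops after two initial rounds with $O(m\log n)$ queries. By Theorems 8 and 9, the exponent for $r$ rounds with loops therefore equals the exponent for $r-2$ rounds without them.

## 6 Open Problems

The following questions remain.

1. Close the gap of $\log^{1/3}m$ between Theorems 2 and 4.
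2. Construct the query families of Section 5 in polynomial time.
3. Determine the exact dependence on $n$ for four or more deterministic rounds.
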